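# Worst-case path storage in particle MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the memory needed to store the paths of a bootstrap particle filter, with multinomial resampling, when its law is biased by its likelihood estimate. This is the law of the particle system in particle MCMC at equilibrium. Take $N$ particles, a horizon $T$, and an observation density confined to a fixed interval $[\sqrt\epsilon,1/\sqrt\epsilon]$ with $\epsilon<1$. Without any mixing condition, the ancestry tree has expected size at most $T+CN\log^2N$, and its branches merge within an expected $CN\log N$ generations. We construct finite-state models and data that attain both orders. The storage example also applies to the ordinary filter, whose likelihood estimate is consistent in that example. Hence the bound $T+CN\log N$ of Jacob, Murray and Rubenthaler does not hold for all data under their assumption. On average over data drawn from the model, equal weights are the worst case for the biased law.

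## 1 Introduction

Take a state-space model with initial law $\mu$, transition kernel $f$ and observation density $g$, and fix data $y_{1:T}$. Write $G_0=1$ and $G_t(x)=g(y_t\mid x)$. The bootstrap filter (Gordon et al. 1993) starts from $N$ independent draws from $\mu$. At step $t$, each of $N$ new particles independently chooses a parent with probability proportional to $G_{t-1}$, and then moves according to $f$. We denote the law of all states and ancestor indices by $\mathbb P$. The filter returns the unbiased estimate
$$\hat Z=\prod_{t=1}^T\frac1N\sum_{j=1}^NG_t(x_t^j)$$
of the likelihood $Z$.

Let $K_k$ be the number of particles of generation $T-k$ that have a descendant in generation $T$. The ancestry tree has $n_T=\sum_{k=0}^TK_k$ nodes. Its excess over a single path, and the distance to the most recent common ancestor, are
$$m_T=n_T-(T+1),\qquad d_T=\#\{0\le k<T:K_k>1\}.$$

Jacob et al. (2015) store this tree in memory proportional to $n_T$. Assuming $\sqrt\epsilon\le g\le1/\sqrt\epsilon$, they state that $\mathbb E_{\mathbb P}[d_T]$ and $\mathbb E_{\mathbb P}[m_T]$ are $O(N\log N)$. They also suggest that equal weights give the largest expectations, so that the constants would not depend on $\epsilon$.

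Their motivating applications are particle MCMC methods. There the relevant law is the *size-biased* one,
$$d\mathbb Q=(\hat Z/Z)\,d\mathbb P .$$
For a given parameter value, $\mathbb Q$ is the law of the particle system under the extended target of Andrieu et al. (2010). It describes the system held by particle marginal Metropolis–Hastings at equilibrium. Up to labelling, it also describes conditional sequential Monte Carlo with a reference path drawn from the posterior, that is, a particle Gibbs sweep at equilibrium.

Later work on genealogies has mostly assumed a strongly mixing kernel. In that setting a fixed number of leaves coalesce on a time scale of order $N$; see Koskela et al. (2020), and Brown et al. (2021) for the conditional algorithm. Koskela et al. (2024) correct those arguments after a counterexample of Rubenthaler concerning inherited weights. Cannon et al. (2024) show that equal weights maximise the expected number of parents in one step when the weights are fixed in advance. Brunet and Derrida (2012) study a related biasing of genealogies in particular models of selection. We know of no worst-case bound for the whole tree under $\mathbb Q$ without mixing.

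Put $\Lambda=\log(N/\epsilon)$. We show that, under the assumption of Jacob et al., the largest possible values of $\mathbb E_{\mathbb Q}[d_T]$ and $\mathbb E_{\mathbb Q}[m_T]$ have exact orders
$$N\Lambda\qquad\text{and}\qquad N\Lambda\log N .$$
This holds for large $N$, with $\epsilon$ bounded away from $1$ and $\log(1/\epsilon)$ at most a small power of $N$. The second order is also the exact worst case of $\mathbb E_{\mathbb P}[m_T;\hat Z\ge Z/2]$, the storage used by ordinary runs that do not badly underestimate the likelihood.

Section 2 describes the models behind the lower bounds. Section 3 states the results and proves them, except for one technical lemma that is proved in Appendix A.

## 2 Models

In this section, in Sections 3.2–3.4 and in the appendix, $\epsilon_0\in(0,1)$ is fixed, $\epsilon\le\epsilon_0$, and $\rho=\min(2,\epsilon_0^{-1/2})$. The number $N$ is large. Constants and $o(1)$ terms depend only on $\epsilon_0$.

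### 2.1 Proposed scheme

We specify a model by a finite list of steps. Step $t$ gives each state a weight $G_{t-1}$ and says how a child moves. By default the weight is $1$ and the child copies its parent's state. The list begins with one default step and ends with a terminal weight $G_T$. All weights will lie in $[\sqrt\epsilon,1/\sqrt\epsilon]$.

Such a list defines a state-space model. Include the time in the state, so that the weights form one function $G$. Take observations in $\{0,1\}$, with reference masses $1-\lambda$ and $\lambda$, and set
$$g(1\mid x)=G(x),\qquad g(0\mid x)=\frac{1-\lambda G(x)}{1-\lambda}.$$
For $\lambda$ small enough, depending only on $\epsilon$, both values lie in $[\sqrt\epsilon,1/\sqrt\epsilon]$. The data are $y_1=\dots=y_T=1$.

A particle is in the *bulk*, is a member of a *family* $i\ge1$, or is a *decoy*. A member carries a number called its *expenditure*, which is $0$ when the family is founded. All particles start in the bulk. No line of descent returns to the bulk, and the children of decoys are decoys. We write $\nu_0$ for the size of the bulk, $\nu_i$ for the size of family $i$, and $z_i=\nu_i/\nu_0$.

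We analyse the *pinned filter* $\mathbb Q_*$. At each step one particle, with a uniformly chosen index, is made a child of a uniformly chosen bulk particle and stays in the bulk. The other $N-1$ particles are *free*, and are drawn as under $\mathbb P$.

The basic component is Algorithm 1. It uses a budget $B$ and the parameters
$$q=\lceil\log_\rho N\rceil,\qquad r=\lceil\tfrac1{100}\log_\rho N\rceil,\qquad\pi=\rho^{r-q}.$$

> **Algorithm 1: test of family $i$, with parameter $u$ and a given price.**
> A member of family $i$ is *eligible* if its expenditure plus the price is at most $B$.
>
> 1. (One step.) A child of a member of family $i$ becomes a decoy with probability $u$.
> 2. ($q+3r$ steps.) Decoys have weight $\rho$.
> 3. (One step.) A child of an eligible member is *marked* with probability $\pi$. Marking adds the price to its expenditure.
> 4. ($q-r$ steps.) Marked members have weight $\rho$. Marks are inherited, and are erased at the end of this phase.
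> 5. ($2q+3r$ steps.) Decoys have weight $1/\rho$.

The test *fires* if there is no decoy at the end of phase 2. In that case the marked members double the eligible part of the family. Otherwise the decoys occupy so many places that no member is marked. Thus small families are enlarged and large ones are left alone, although each weight depends only on the particle's own state.

**Lemma 1.** *There are $a\in(0,1]$ and $\kappa\in(0,10^{-3}]$, depending only on $\rho$, with the following property for $1\le R\le N^\kappa$. Under $\mathbb Q_*$, start a test of family $i$ with $u\le R/N$, with no decoys, with $\nu_0\ge N/R$, and with $\tilde\nu_i$ eligible members. Then*
$$1-u\nu_i\le\Pr(\text{the test fires})\le e^{-au\nu_i}+N^{-10}.\tag{1}$$
*Moreover, with probability at least $1-N^{-\kappa}$:*

1. *the bulk has at least $N^{0.9}$ particles throughout, and no decoy remains at the end;*
2. *no particle is marked unless the test fires;*
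3. *up to an error of at most $N^{-\kappa}$ in each ratio, $z_i$ increases by $\tilde\nu_i/\nu_0$ if the test fires, and no other change occurs in the ratios $z_j$.*

### 2.2 Schedule

Set $\delta=\kappa/50$ and assume $\epsilon\ge\exp(-N^\delta)$, so that $\log N\le\Lambda\le2N^\delta$. Put
$$R=N^{6\delta},\quad B=\frac\Lambda{10},\quad A=56,\quad\theta=\frac{8A\rho}{a(\rho-1)},\quad\gamma=\frac{a^2}{1800A},\quad b=\frac{\gamma(\rho-1)}{2\theta\rho}.$$
There are $J$ stages, and stage $j$ founds a *cohort* of $L_j$ families. We use two choices.

- The **depth model** has $J=1$ and $L_1=1$.
- The **storage model** has $J=\lfloor\frac\delta2\log_\rho N\rfloor$ and $L_j=\lceil N^{2\delta}\rho^{2j}\rceil$.

Stage $j$ begins with an *opening* step. Bulk particles have weight $1+1/\theta$ and all others have weight $1/\rho$. A child of a bulk particle joins each new family with probability $1/((\theta+1)L_j)$, and otherwise stays in the bulk.

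The opening is followed by $\tau_j=\lfloor bN\Lambda/L_j\rfloor$ *rounds*. During stage $j$, a family $i$ of cohort $k\le j$ has the handicap
$$s_i=\theta L_k\rho^{j-k}/N.$$
We choose the rounds independently at random.

- For each family $i$ already founded, with probability $A\,du$ for $u\in(0,R/N]$, the round is a test of family $i$ with parameter $u$ and price $u/s_i$.
- Otherwise the round is *plain*. It is a single step in which the members of each family $i$ have weight $1-s_i$.

After stage $J$ there are $\lceil\frac14\log_\rho N\rceil$ *closing* steps, in which the bulk has weight $\rho$. The terminal weight is $\epsilon^{-1/2}$ on the bulk and $\epsilon^{1/2}$ elsewhere.

We will eventually fix one realisation of the schedule, which gives a finite state space. Since $L_k/L_j\le2\rho^{2(k-j)}$, every family satisfies
$$1\le Ns_i\le N^{4\delta},\qquad\sum_{\text{rounds}}s_i\le\gamma\Lambda.\tag{2}$$
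There are at most $N^{4\delta}$ families, and a round is a test with probability at most $N^{11\delta-1}$. There are at most $N^{1+2\delta}$ rounds, and only $O(N^{1-\delta})$ in the storage model. The expected number of tests is at most $N^{13\delta}$.

### 2.3 Remarks

The following picture guides the proofs. Tests fire at a rate of order $1/\nu_i$ per round. They therefore add a bounded number of members per round on average, without bringing in new ancestry. Against the handicap, this holds the family near size $1/s_i$.

The family pays a price of order one every $1/s_i$ rounds. Its budget thus lasts about $\Lambda$ times longer than an unregulated family of that size would live. Each cohort contributes order $N\Lambda$ nodes, and the storage model has order $\log N$ cohorts.

The budget is needed because marking always succeeds in the exact filter. Without it, every test would nearly double the posterior odds of the family, and the pinned filter would not represent $\mathbb Q$.

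## 3 Size of the ancestry tree

### 3.1 Results

**Assumption 1.** For some $\epsilon\in(0,1]$, we have $\sqrt\epsilon\le g(y\mid x)\le1/\sqrt\epsilon$ for all $x$ and $y$.

Recall that $\Lambda=\log(N/\epsilon)$, and that resampling is multinomial and takes place at every step.

**Theorem 1.** *For every $\epsilon_0\in(0,1)$ there are $c,\delta>0$, an integer $N_0$ and a sequence $\eta_N\to0$ such that the following holds whenever $N\ge N_0$ and $\exp(-N^\delta)\le\epsilon\le\epsilon_0$.*

*(a) There are a finite-state model satisfying Assumption 1, a horizon and data for which $\mathbb E_{\mathbb Q}[d_T]\ge cN\Lambda$.*

*(b) There are a finite-state model satisfying Assumption 1, a horizon and data for which*
$$\mathbb E_{\mathbb Q}[m_T]\ge cN\Lambda\log N,\qquad\mathbb E_{\mathbb P}[m_T;\hat Z\ge Z/2]\ge cN\Lambda\log N,\qquad\mathbb E_{\mathbb P}|\hat Z/Z-1|\le\eta_N .$$

The next result shows that these orders are exact.

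**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, for all $N\ge3$, all $T$ and all data,*
$$\mathbb E_{\mathbb Q}[d_T]\le200N\Lambda,\qquad\mathbb E_{\mathbb Q}[m_T]\le CN\Lambda\log N.$$
*Consequently $\mathbb E_{\mathbb P}[m_T;\hat Z\ge Z/2]\le2CN\Lambda\log N$.*

The models of Theorem 1 depend on $N$ and use special data. Both features can be removed if the horizon is left free.

**Corollary 1.** *Fix $\epsilon\in(0,1)$. There are $c>0$, $N_0$ and a single countable-state model satisfying Assumption 1 such that, for almost every data sequence generated by the model and every $N\ge N_0$,*
$$\limsup_{T\to\infty}\mathbb E_{\mathbb Q}[d_T]\ge cN\log N,\qquad\limsup_{T\to\infty}\ \min\{\mathbb E_{\mathbb Q}[m_T],\mathbb E_{\mathbb P}[m_T]\}\ge cN\log^2N .$$

At a fixed horizon, averaging over the data gives a different answer.

**Theorem 3.** *Take any model with $g>0$. Draw the data from the model, and then the particle system from $\mathbb Q$. For every $k\le T$, both $\mathbb E[K_k]$ and $\Pr(K_k>1)$ are at most their values under equal weights. In particular $\mathbb E[d_T]\le6N$ and $\mathbb E[m_T]\le3N\log N+O(N)$, with an absolute constant in the last term.*

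For the size-biased law, then, the conjecture that equal weights are worst is true on average over the data. For given data it fails by a factor of order $\Lambda$, both for depth and for storage.

Theorem 1(b) contradicts Theorem 2 of Jacob et al. (2015), which is stated for the ordinary filter and given data. Their proof replaces each ancestor map by a weight-free map with a larger image. It then infers that the compositions also have larger images. This does not follow, because a composition evaluates each map on a subset of the particles. Which particles have surviving descendants depends on their states, and hence on the ancestor map itself. Their storage algorithm is unaffected.

Two of our tools are classical. Pinning a line of descent is the spine construction of Lyons et al. (1995), in the form used by Andrieu et al. (2010). The upper bound combines the look-ahead functions of twisted particle filters (Whiteley and Lee 2014) with fractional moments in the manner of Kahane and Peyrière (1976).

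### 3.2 From the size-biased filter to the pinned filter

We begin with three one-step estimates.

**Lemma 2.** *Consider one step of $\mathbb Q_*$, given the past. Let $E_0,E_1$ be disjoint sets of states, with the bulk in $E_0$. Let $w_0,w_1$ be their probabilities for a free particle, and $\xi_0,\xi_1$ the numbers of new particles in them. Then*
$$\mathbb E\Big[\frac{\xi_1}{\xi_0}\Big]\le\frac{w_1}{w_0},\tag{3}$$
$$\mathbb E\Big[\frac{\xi_0}{\xi_1};\xi_1>0\Big]\le\frac{w_0}{w_1}\Big(1+\frac1{Nw_0}\Big)\Big(1+\frac3{Nw_1}\Big)\qquad(w_1>0).\tag{4}$$
*For any set of states with probability $w$ and new count $\xi$, with probability at least $1-N^{-10}$,*
$$|\xi-Nw|\le(\sqrt{Nw}+\log N)\log N.\tag{5}$$

*Proof.* If $X$ is binomial $(n,w)$, then
$$\mathbb E\frac1{X+1}\le\frac1{(n+1)w},\qquad\mathbb E\frac1{(X+1)(X+2)}\le\frac1{(n+1)(n+2)w^2}.$$
Summing over the free particles gives $\mathbb E[\xi_1/\xi_0]=(N-1)w_1\mathbb E[1/(1+X)]$, with $X$ binomial $(N-2,w_0)$. This proves (3).

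For $x\ge1$ we have $1/x\le\varphi(x):=\frac1{x+1}+\frac3{(x+1)(x+2)}$. In the same way,
$$\mathbb E[\xi_0\varphi(\xi_1)]=\mathbb E\varphi(\mathrm{Bin}(N-1,w_1))+(N-1)w_0\,\mathbb E\varphi(\mathrm{Bin}(N-2,w_1)),$$
which gives (4). Finally, (5) follows from Bernstein's inequality. ∎

Fix a schedule. The *mass* of a path is its prior probability times the product of its weights, so the masses sum to $Z$. Let $Z_*$ be the mass of the path that stays in the bulk.

Let $w_0(t)$ be the probability that a free particle of generation $t$ is in the bulk. Step $t$ of $\mathbb Q_*$ has density $\nu_0(t)/(Nw_0(t))$ with respect to step $t$ of $\mathbb P$. The product of these densities telescopes, giving
$$\frac{d\mathbb Q_*}{d\mathbb P}=\frac{\hat Z}{Z_*}\cdot\frac{\nu_0(T)G_T(\text{bulk})}{\sum_jG_T(x_T^j)}.$$
The last factor is at most one, and therefore
$$\mathbb Q\ge(Z_*/Z)\,\mathbb Q_*.\tag{6}$$

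**Lemma 3.** *With probability $1-o(1)$ over the schedule, $Z_*/Z\ge1-e^{-\Lambda/20}$.*

*Proof.* Compute the masses at the end of stage $J$. The bulk path has mass $1$. Any other path is determined by three things:

- the family $i$ that it joins;
- the set $I$ of tests in which it is marked;
- the test, if any, in which it becomes a decoy.

Joining cohort $k$ contributes a factor $1/(\theta L_k)$. Every later opening or round contributes a factor at most $1$. Indeed $\pi\rho^{q-r}=1$ for a marked path, and the weights of a decoy multiply to $\rho^{-q}$ over a test.

The prices in $I$ sum to at most $B$. The number of possible sets $I$ is therefore at most
$$e^B\prod_{\text{tests of }i}(1+e^{-\text{price}}).$$
By independence of the rounds and (2), this has expectation at most
$$e^B\prod_{\text{rounds}}(1+As_i)\le e^{B+A\gamma\Lambda}\le e^{0.11\Lambda}.$$
With probability $1-o(1)$ there are at most $N^{15\delta}$ tests. Summing over families and applying Markov's inequality, the other paths have total mass at most $e^{\Lambda/5}$ with probability $1-o(1)$.

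The closing steps and the terminal weight favour the bulk by a factor at least $N^{1/4}/\epsilon\ge e^{\Lambda/4}$. The lemma follows. ∎

We also compare $\mathbb Q_*$ with $\mathbb P$. Put $S=\sum_t1/(Nw_0(t))$. For every $\eta>0$,
$$\|\mathbb Q_*-\mathbb P\|_{\rm TV}\le\sqrt\eta+\mathbb Q_*(S>\eta).\tag{7}$$
To see this, follow $\mathbb Q_*$ until the next term would take the partial sum of $S$ above $\eta$, and follow $\mathbb P$ afterwards. The terms are predictable, so this defines a law within $\mathbb Q_*(S>\eta)$ of $\mathbb Q_*$. By Jensen's inequality, a pinned step has relative entropy at most $\log(1+1/(Nw_0))$ with respect to $\mathbb P$. The total relative entropy is at most $\eta$, and Pinsker's inequality gives (7).

### 3.3 Survival of the families

In this subsection, probabilities refer jointly to the random schedule and to $\mathbb Q_*$. The schedule is revealed one round at a time. An *epoch* is a time between successive operations, an operation being an opening or a round.

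An *accident* is either of the following:

- a test in which one of conclusions 1–3 of Lemma 1 fails;
- an opening or plain round in which (5) fails for the bulk, a family or a cohort.

The run is *sound* at an epoch if there has been no accident and if, at all epochs so far, $\nu_0\ge N/2$ in the storage model, or $\nu_0\ge N/R$ in the depth model. In both models, at a sound epoch there are no decoys and
$$\nu_0\ge N/R,\qquad\nu_0+\nu_i\ge N/2\quad\text{for every }i.\tag{8}$$

From a sound epoch, an opening without accident divides each old $z_i$ by $\rho$ and gives each new family $z_i=1/(\theta L_j)$. By (5), the errors are at most $N^{-\kappa}$.

A prime denotes the value at the next epoch. We write $\mathbb E^\circ$ for the conditional expectation restricted to the event that the next operation has no accident. The symbol $\mathsf e$ stands for any term that is $O(N^{-1-20\delta})$. Such terms sum to $o(1)$ over all rounds. They absorb the errors of Lemma 1, because a test has probability at most $N^{11\delta-1}$ and $N^{-\kappa}=N^{-50\delta}$.

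We use the following form of the supermartingale maximal inequality. Suppose a nonnegative process starts below $x_0$, and its conditional mean increments are bounded by nonnegative constants with sum $x_1$. Then it reaches $x$ with probability at most $(x_0+x_1)/x$. Each process below is set to zero at an accident, and is frozen once the run is no longer sound.

**Lemma 4.** *With probability $1-o(1)$, the run is sound until the end of stage $J$.*

*Proof.* The probability of an accident following a sound epoch is at most $N^{13\delta-\kappa}+o(1)=o(1)$ in total. It remains to control $\nu_0$.

Let $\zeta$ be the sum of the $z_i$ over cohort $k$, and let $s$ be their common handicap in stage $j$. A round is plain with probability at least $1/2$, and then $\mathbb E\zeta'\le(1-s)\zeta$ by (3). By (1), a test of family $i$ takes place and fires with probability at most $A/(a\nu_i)+O(N^{-10})$. It then adds at most $z_i=\nu_i/\nu_0$, up to the error in Lemma 1. Hence
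$$\mathbb E^\circ[\zeta'-\zeta]\le-\frac{s\zeta}2+\frac{AL_k}{a\nu_0}+\mathsf e.\tag{9}$$

*Depth model.* Here $1/\nu_0=(1+\zeta)/N$, $s=\theta/N$ and $\theta\ge2A/a$. The right side of (9) is thus $O(1/N)$. There are $O(N\Lambda)$ rounds, so $\zeta$ reaches $R-1$ with probability $O(\Lambda/R)=o(1)$.

*Storage model.* Here $\nu_0\ge N/2$ and $\zeta\le1$ at sound epochs. The right side of (9) is at most $\mathsf e$ whenever
$$\zeta\ge\bar\zeta_{k,j}:=\frac{4A}{a\theta}\rho^{k-j}.$$
These thresholds sum to at most $1/2$ over $k\le j$, and each cohort is founded below its threshold.

We next bound $\mathbb E^\circ[(\zeta'-\zeta)^2]$. Plain rounds contribute $O(N^{-1}\log^2N)$ by (5). Tests contribute $O(\sum_iz_i^2/\nu_i)+\mathsf e=O(1/N)$, where the sum is over the nonempty families of the cohort.

Let $X=(\zeta-\bar\zeta_{k,j})_+^2$. In a round,
$$X'\le X+2(\zeta-\bar\zeta_{k,j})_+(\zeta'-\zeta)+(\zeta'-\zeta)^2,$$
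so $\mathbb E^\circ X'\le X+O(N^{-1}\log^2N)$. An opening divides both $\zeta$ and its threshold by $\rho$, and so increases $X$ by at most $O(N^{4\delta-\kappa})$.

There are $O(N^{1-\delta})$ rounds, so these bounds sum to $O(N^{-\delta}\log^2N)$. The probability that some cohort ever exceeds its threshold by $1/(2J)$ is therefore $O(J^3N^{-\delta}\log^2N)=o(1)$. Outside that event $\sum_iz_i\le1$, which means $\nu_0\ge N/2$. ∎

**Lemma 5.** *Each family has at least $N/R$ members at the end of stage $J$ with probability at least $3/4-o(1)$, uniformly over families.*

*Proof.* Fix a family $i$ and write $s=s_i$. Let $p$ be the total price of its tests that have fired so far. Stop when the run ceases to be sound, or $\nu_i<N/R$, or $p>B$. Define
$$v=\frac1{s\nu_i},\qquad V=\frac{\mathbf 1\{p\le B\}}{Nsz_i}.$$
Before stopping, $V=(\nu_0/N)v$. By (2) and (8),
$$\frac v2-1\le V\le v,\qquad\frac V{\nu_0}\le sv,\qquad\frac V{\nu_i}=sVv.\tag{10}$$
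Also $z_i\ge1/R$. Hence $V\le R$, and an error of $N^{-\kappa}$ in $z_i$ changes $V$ by $O(R^2N^{-\kappa})$.

In a plain round we have $Nw_0\ge\nu_0$ and $Nw_1\ge\nu_i/2$, and the family does not vanish without an accident. So (4) gives
$$\mathbb E^\circ V'\le V\Big(1+2s+\frac2{\nu_0}+\frac{12}{\nu_i}\Big).$$

By conclusion 2 of Lemma 1, every member has expenditure at most $p$. Suppose a test of family $i$ fires without accident. If $p'\le B$, all members were eligible, and $V$ is halved up to the error just described. If $p'>B$, then $V'=0$. Since $1/\nu_i\le R/N$, (1) shows that such a firing has probability at least
$$A\int_0^{1/\nu_i}(1-u\nu_i)\,du=\frac A{2\nu_i},$$
less the probability of an accident. All other tests leave $V$ unchanged up to the same error.

Combining these cases, and using $A=56$ and (10),
$$\mathbb E^\circ V'-V\le2sV+\frac{2V}{\nu_0}-\frac{2V}{\nu_i}+\mathsf e\le s(6v-v^2)+\mathsf e\le s\Big(18-\frac{v^2}2\Big)+\mathsf e.$$
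The upper bound in (1) gives
$$\mathbb E^\circ[p'-p]\le A\int_0^\infty\frac us\,e^{-au\nu_i}\,du+\mathsf e=\frac A{a^2}sv^2+\mathsf e.$$
Therefore $U=V+a^2p/(2A)$ satisfies $\mathbb E^\circ U'\le U+18s+\mathsf e$ in each round.

At the founding of the family, $U\le2$. A later opening preserves $sz_i$ up to error, and changes $U$ by $O(R^2N^{-\kappa})$. By (2), $U$ reaches $a^2B/(2A)$ with probability at most
$$\frac{20A(3+18\gamma\Lambda)}{a^2\Lambda}=\frac15+o(1).$$

If we stop at a sound epoch, then $U$ has reached that level. This is immediate when $p>B$. Otherwise $\nu_i<N/R$, and (2) and (8) give $V\ge R/(4Ns)\ge N^{2\delta}/4$, which is larger than $a^2B/(2A)$. Lemma 4 completes the proof. ∎

### 3.4 Lower bounds on the distance and the number of nodes

*Proof of Theorem 1.* In a closing step, (5) shows that a family with at least $N^{1/3}$ members shrinks by a factor at most $\rho^2$, except with probability $N^{-10}$. A family that enters these steps with $N/R$ members therefore keeps at least $N^{1/2}/(4R)\ge N^{1/3}$ of them, with probability $1-o(1)$.

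Let $W=\sum_kL_k\tau_k$, so that $W\ge JbN\Lambda/2$. Define
$$H=\frac{\mathbf 1\{\nu_0(T)>0\}}W\sum_{k=1}^J\tau_k\,\#\{\text{families of cohort }k\text{ present at time }T\}.$$
Then $0\le H\le1$. By Lemma 5, its expectation over the schedule and $\mathbb Q_*$ is at least $3/4-o(1)$.

A family present at time $T$ has an ancestor within that family in every generation since its founding. The bulk, if present, has an ancestor in the bulk in every generation. These nodes are distinct, and each round takes at least one step. Hence
$$m_T\ge WH\quad\text{in both models},\qquad d_T\ge\tau_1H\quad\text{in the depth model}.\tag{11}$$

In the storage model we also need to bound $S$. Every step has $Nw_0\ge\nu_0/2$. On a sound run the plain rounds contribute $O(N^{-\delta})$ to $S$. With probability $1-o(1)$ there are $O(N^{15\delta}\log N)$ other steps, all with $\nu_0\ge N^{0.9}$. For tests this is Lemma 1, and for closing steps it follows from (5) and $Nw_0\ge\nu_0$.

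Thus $S\le N^{-\delta/2}$ with probability $1-o(1)$. By Markov's inequality and (7), $\|\mathbb Q_*-\mathbb P\|_{\rm TV}=o(1)$ for all schedules outside a set of probability $o(1)$.

Since $H\le1$, we can now fix a schedule such that

- $\mathbb E_{\mathbb Q_*}H\ge2/3$;
- the conclusion of Lemma 3 holds;
- in the storage model, $\|\mathbb Q_*-\mathbb P\|_{\rm TV}=o(1)$.

By (6), $\|\mathbb Q-\mathbb Q_*\|_{\rm TV}=o(1)$, so $\mathbb E_{\mathbb Q}H\ge1/2$. Together with (11), this proves (a) and the first claim of (b), because $J$ has order $\log N$ in the storage model.

In that model we also have $\mathbb E_{\mathbb P}|\hat Z/Z-1|=2\|\mathbb Q-\mathbb P\|_{\rm TV}=o(1)$. It follows that $\mathbb E_{\mathbb P}[H;\hat Z\ge Z/2]\ge1/2$, and (11) gives the remaining claim. ∎

*Proof of Corollary 1.* Take $\epsilon_0=\epsilon$. List the depth and storage models for all large $N$, each infinitely often, and run them one after another. Between blocks, send every state to the initial state of the next block. The same $\lambda$ serves for all blocks.

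The data in different blocks are independent, and all copies of a given block have the same positive probability of producing only ones. Almost surely, this happens infinitely often for each block.

Given the data, the blocks of the filter are independent under $\mathbb P$, and $\hat Z$ factorises over them. So at the end of a block with all data equal to one, that block has the laws $\mathbb P$ and $\mathbb Q$ of Theorem 1. Earlier generations can only increase $d_T$ and $m_T$. ∎

### 3.5 Upper bounds on the distance and the number of nodes

We now prove Theorem 2, so the model is arbitrary. Fix $1\le k\le T$. In this subsection, family $i$ means the descendants of particle $i$ of generation $T-k$. Define
$$h_t(x)=\mathbb E\Big[\prod_{l=t}^TG_l(X_l)\,\Big|\,X_t=x\Big].$$
Let $p_t^i$ be the share of $\sum_jh_t(x_t^j)$ carried by family $i$, and $w_t^i$ its share of $\sum_jG_t(x_t^j)$. For $0<\alpha\le1/2$, put $\psi(p)=p^\alpha(1-p)^{1-\alpha}$. Let $\mathcal F_t$ be the history up to generation $t$.

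**Lemma 6.** *For $T-k\le t<T$,*
$$\mathbb E_{\mathbb Q}[\psi(p^i_{t+1})\mid\mathcal F_t]\le\psi(p_t^i)\Big(1-\frac\alpha{16(1+Nw_t^i)}\Big).$$

*Proof.* Condition on $\mathcal F_t$, and write $p=p_t^i$ and $w=w_t^i$. If $w\in\{0,1\}$, both sides vanish, so assume $0<w<1$.

Under $\mathbb P$ the new particles are independent and identically distributed. Let $H_j$ be $h_{t+1}(x_{t+1}^j)$ divided by its mean. Backward induction gives
$$\mathbb E_{\mathbb P}[\hat Z\mid\mathcal F_t]=\Big(\prod_{l<t}\frac1N\sum_jG_l(x_l^j)\Big)\frac1N\sum_jh_t(x_t^j).$$
The next step of $\mathbb Q$ therefore has density $N^{-1}\sum_jH_j$ with respect to that of $\mathbb P$. Under $\mathbb P$, particle $j$ joins family $i$ with probability $w$, and $\mathbb E_{\mathbb P}[H_j;\,j\text{ joins }i]=p$.

Split $N^{-1}\sum_jH_j$ into the part $S_1$ from family $i$ and the rest $S_2$. The expectation we want is $\mathbb E_{\mathbb P}[S_1^\alpha S_2^{1-\alpha}]$. Let $n\sim\mathrm{Bin}(N,w)$ be the new size of the family, and set
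$$U_1=\frac n{Nw},\qquad U_2=\frac{N-n}{N(1-w)}.$$
Given $n$, the means of $S_1$ and $S_2$ are $pU_1$ and $(1-p)U_2$. Jensen's inequality, then Hölder's inequality with $\mathbb EU_2=1$, give
$$\mathbb E_{\mathbb P}[S_1^\alpha S_2^{1-\alpha}]\le\psi(p)\,\mathbb E[U_1^\alpha U_2^{1-\alpha}]\le\psi(p)\big(\mathbb E\sqrt{U_1U_2}\big)^{2\alpha}.$$

The variables $U_1,U_2$ are monotone in $n$ in opposite directions, and both have mean one. So $\mathbb E\sqrt{U_1U_2}\le\mathbb E\sqrt{U_1}\,\mathbb E\sqrt{U_2}\le\mathbb E\sqrt U$, where $U=\mathrm{Bin}(N,\omega)/(N\omega)$ and $\omega=\min(w,1-w)$.

If $N\omega\ge1$, use $\sqrt x\le1+\frac{x-1}2-\frac{(x-1)^2}8+\frac{(x-1)^3}{16}$ to obtain
$$\mathbb E\sqrt U\le1-\frac{1-\omega}{8N\omega}+\frac{(1-\omega)(1-2\omega)}{16N^2\omega^2}\le1-\frac1{32N\omega}.$$
If $N\omega<1$, then $\mathbb E\sqrt U\le\Pr(U>0)^{1/2}\le(3/4)^{1/2}$.

In both cases $\mathbb E\sqrt U\le1-1/(32(1+Nw))$. Raising this to the power $2\alpha\le1$ proves the lemma. ∎

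*Proof of Theorem 2.* Let $\Phi_t=\sum_i\psi(p_t^i)$. At time $T$ every surviving family has $p_T^i\ge\epsilon/N=e^{-\Lambda}$, and at most one has $p_T^i>1/2$. Thus
$$K_k-1\le2e^{\alpha\Lambda}\Phi_T.\tag{12}$$

Since $\sum_i(1+Nw_t^i)=2N$ and $\psi\le1$, the Cauchy–Schwarz inequality gives
$$\sum_i\frac{\psi(p_t^i)}{1+Nw_t^i}\ge\frac{\Phi_t^2}{2N}.$$
By Lemma 6 and Jensen's inequality, $\phi_t=\mathbb E_{\mathbb Q}\Phi_t$ satisfies $\phi_{t+1}\le\phi_t-\alpha\phi_t^2/(32N)$. Hence $\phi_T\le32N/(\alpha k)$. Taking $\alpha=1/(2\Lambda)$ in (12) gives
$$\mathbb E_{\mathbb Q}[K_k-1]\le212N\Lambda/k.\tag{13}$$

Now take $\alpha=1/2$ instead. Then $\Phi_{T-k}\le\sqrt N$, and Lemma 6 gives $\phi_{t+1}\le(1-1/(64N))\phi_t$. Hence
$$\mathbb E_{\mathbb Q}[K_k-1]\le2\exp(\Lambda-k/(64N)).\tag{14}$$

The terms in (14) with $k\ge k_0=\lceil64N\Lambda\rceil$ sum to at most $130N$. So $\mathbb E_{\mathbb Q}[d_T]\le k_0+130N\le200N\Lambda$.

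For $m_T$, use $K_k\le N$ when $k<\Lambda$, use (13) when $\Lambda\le k<k_0$, and use (14) afterwards. This gives
$$\mathbb E_{\mathbb Q}[m_T]\le2N\Lambda+212N\Lambda(1+\log(64N))+130N.$$
The last claim of the theorem holds because $\mathbf 1\{\hat Z\ge Z/2\}\le2\,d\mathbb Q/d\mathbb P$. ∎

The value of $\epsilon$ entered only in (12), through the last observation. The earlier weights need only be positive and bounded.

### 3.6 Averaging over the data

*Proof of Theorem 3.* The data have density $Z$, which cancels the denominator in $\hat Z/Z$. The joint law of data and particles can therefore be generated sequentially. Given generation $t$, draw $y_t$ from the density $N^{-1}\sum_jg(\cdot\mid x_t^j)$, then resample and move as usual. Before $y_t$ is drawn, the normalised weight of particle $l$ has conditional mean
$$\int\frac{g(y\mid x_t^l)}{\sum_jg(y\mid x_t^j)}\cdot\frac1N\sum_jg(y\mid x_t^j)\,dy=\frac1N.$$

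Let $C_t^i$ count the descendants at time $t$ of particle $i$ of generation $T-k$. Then $C^i_{t+1}$ is binomial $(N,w)$, where the random weight $w$ has conditional mean $C^i_t/N$.

If $\varphi$ is convex on $\{0,\dots,N\}$, its Bernstein polynomial $w\mapsto\mathbb E\varphi(\mathrm{Bin}(N,w))$ is convex. Jensen's inequality and backward induction show that $\mathbb E\varphi(C^i_T)$ is at least its value under equal weights. The indicators of $\{0\}$ and of $\{N\}$ are convex, and
$$K_k=N-\sum_i\mathbf 1\{C_T^i=0\},\qquad\mathbf 1\{K_k=1\}=\sum_i\mathbf 1\{C^i_T=N\}.$$
This proves both comparisons.

Under equal weights,
$$\mathbb E[K_{k+1}\mid K_k]=N\big(1-(1-1/N)^{K_k}\big)\le K_k-\frac{K_k(K_k-1)}{3N}.$$
So $x_k=\mathbb EK_k-1$ satisfies $x_{k+1}\le x_k-x_k(x_k+1)/(3N)$. It follows that $x_k\le3N/k$ and $\sum_{k\ge3N}x_k\le3N$. Summing over $k$ gives the stated bounds. ∎

## 4 Conclusion

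For fixed $\epsilon<1$ and given data, the worst-case tree in particle MCMC at equilibrium has expected depth of order $N\log N$ and expected excess size of order $N\log^2N$. The same storage order is exact for the ordinary filter on the event $\hat Z\ge Z/2$. Both logarithmic losses relative to equal weights disappear under $\mathbb Q$ when the data are averaged over the model.

The examples are adversarial, do not mix, and require very large $N$. They limit what can be deduced from bounded weights alone, and say nothing against $T+O(N\log N)$ storage in typical applications. Our upper bounds do not cover other resampling schemes, or ordinary runs that badly underestimate the likelihood.

## A Proof of Lemma 1

Put $M=\rho^r$. Then
$$N^{1/100}\le M\le2N^{1/100},\qquad N\le\rho^q\le2N,\qquad M/2\le\pi N\le M,\qquad q\le100r.$$
We assume $R\le N^{1/1000}$ and choose $\kappa$ at the end. Let $D_t$ be the number of decoys $t$ steps after phase 1, and let $O_t=D_t/(N-D_t)$.

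**Probability of firing.** The variable $D_0$ is binomial $(N-1,u\nu_i/N)$, and the test fires if $D_0=0$. This gives the lower bound in (1).

In phase 2, a free particle is a decoy with probability $w_1=\rho D_t/(N+(\rho-1)D_t)$. If $D_t\le N/2$, then $(N-1)w_1\ge\rho_1D_t$ for a constant $\rho_1>1$. Choose $\vartheta>0$ with $\rho_1(1-e^{-\vartheta})\ge\vartheta$. The binomial Laplace transform, with monotonicity in $D_t$ for $D_t>N/2$, gives
$$\mathbb E[e^{-\vartheta D_{t+1}}\mid D_t]\le e^{-\vartheta D_t}+e^{-\vartheta\lfloor N/2\rfloor}.$$
The probability of firing is thus at most $\mathbb Ee^{-\vartheta D_0}+N^{-10}$. This is the upper bound in (1), with $a=(1-e^{-\vartheta})/2$.

**Decoys leave some room and then disappear.** By (3), $\mathbb EO_0\le2R/N$. All other particles have weight at least $1$ during the test. So (3) also shows that $O_t$, divided by the product of the decoy weights so far, is a supermartingale. That product never exceeds $2NM^3$, and ends at $\rho^{-q}\le1/N$. Therefore
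$$\Pr\Big(\max_tO_t>M^4\Big)\le\frac{4R}M,\qquad\Pr(\text{a decoy remains at the end})\le\frac{2R}N.\tag{15}$$
While $O_t\le M^4$, at least $N^{0.95}$ particles are not decoys.

**Surviving decoys prevent marking.** Let $I_t=O_t^{-1}\mathbf 1\{D_t>0\}$, with $I_t=0$ when $D_t=0$. We claim that for some constant $\beta\in(0,1/2]$, during phase 2 and on $\{O_t\le M^4\}$,
$$\mathbb E[I_{t+1}^\beta\mid D_t]\le(\rho^{-1+1/400}I_t)^\beta.\tag{16}$$
This is trivial if $D_t=0$. Otherwise apply (4), with $E_1$ the decoys and $E_0$ all other states. Since $Nw_1\ge D_t$ and $Nw_0\ge N^{0.9}$,
$$\mathbb E[I_{t+1}\mid D_t]\le\rho^{-1}I_t(1+N^{-0.9})(1+3/D_t).$$
If $D_t$ is at least a suitable constant $D_*$, Jensen's inequality gives (16) for every $\beta\le1$.

If $1\le D_t<D_*$, the decoys die out in the next step with probability at least $e^{-4D_*}$. Hölder's inequality then gives
$$\mathbb E[I_{t+1}^\beta\mid D_t]\le(8\rho^{-1}I_t)^\beta(1-e^{-4D_*})^{1-\beta}.$$
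This implies (16) when $\beta$ is small enough.

Let $t_1=q+3r$, the end of phase 2. We have $I_0\le N$, $\rho^{t_1}\ge NM^3$ and $\rho^{t_1/400}\le M^{1/2}$. Iterating (16) and applying Markov's inequality,
$$\Pr\Big(0<O_{t_1}<M^2,\ \max_{t\le t_1}O_t\le M^4\Big)\le M^{2\beta}M^{-5\beta/2}=M^{-\beta/2}.\tag{17}$$
If $O_{t_1}\ge M^2$, at most $N/M^2$ particles are not decoys. The expected number marked in phase 3 is then at most $\pi N/M^2\le1/M$.

From now on, discard the events in (15) and (17), and the event that a particle is marked although the test did not fire. Also assume (5) at every step for the sets of states used below, which fails with probability $O(N^{-8})$.

**Composition of the remaining particles.** Call a particle *ordinary* if it is neither a decoy nor marked. Ordinary particles all have weight $1$, and their children change type with probability at most $\max(u,\pi)\le N^{-0.9}$.

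Consider the proportions, among ordinary particles, of the bulk, of each family, and of the eligible members. As long as there are $N^{0.95}$ ordinary particles, (5) shows that each proportion changes by at most $N^{-0.4}$ in one step. The erasure of marks is treated separately below. The test has $O(\log N)$ steps, so these changes total $O(N^{-0.4}\log N)$. This settles the case where the test does not fire.

**A test that fires.** Let $\tilde O_t$ be the ratio of marked to ordinary particles $t$ steps after phase 3. Put $\chi_t=\tilde O_t/(\pi\rho^t)$. By (5) and the preceding paragraph,
$$\chi_0=\tilde\nu_i/N+O(M^{-1/2}\log N).$$
While $\chi_t\le2$ in phase 4, we have $\tilde O_t\le2\pi\rho^t\le2$. At least $N/3$ particles are then ordinary, and (5) gives
$$|\tilde O_{t+1}-\rho\tilde O_t|=O\Big(\sqrt{\tilde O_t/N}\,\log N+N^{-1}\log^2N\Big).$$
Dividing by $\pi\rho^{t+1}$ and using $\pi N\ge M/2$, we get $|\chi_{t+1}-\chi_t|=O(M^{-1/2}\log N)$. By induction, $\chi_t\le2$ throughout the phase. At its end,
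$$\tilde O_{q-r}=\chi_{q-r}=\tilde\nu_i/N+O(M^{-1/2}\log^2N).$$

Erasing the marks adds these particles to the ordinary members of family $i$. In phase 5 the proportions again change by $O(N^{-0.4}\log N)$.

In both cases the bulk forms a fraction at least $1/(4R)$ of the ordinary particles throughout, so it has at least $N^{0.9}$ particles. Dividing by that fraction, the error in each ratio $z_j$ is $O(R^2M^{-1/2}\log^2N)$. The discarded events have total probability $O(R/M+M^{-\beta/2})$. Both quantities are at most $N^{-\kappa}$ for $\kappa=\beta/1000$ and large $N$. ∎
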